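# Which Rows Should Be Published? Private Release of Kernel Mean Embeddings with a Chosen Public Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel mean embedding of a private database can be released by reweighting a subset of rows that has been made public. We ask how small this subset can be if the curator chooses it after looking at the data, while everyone who is not chosen keeps differential privacy. A broad class of selection rules gives this guarantee once it is applied to a secret random pool of rows. One such rule runs in polynomial time and reaches error $O(\alpha)$ with a number of rows equal to the effective dimension at scale $\alpha^2$. For exponentially decaying spectra, the rate $N^{-1/2}$ then costs $\Theta(\log N)$ rows, whereas a random public subset needs $\Theta(\sqrt{N\log N})$. For every spectral decay, both the number of published rows and each individual's probability of being published are optimal up to absolute constants. A second rule is nearly optimal for each individual Gram matrix.

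## 1. Introduction

Balog, Tolstikhin and Schölkopf (2018) proposed releasing a database as a weighted set of points whose kernel mean embedding (KME) approximates that of the data. Their first algorithm, which we call the *subspace algorithm*, fixes the points in advance and computes only the weights from the private data. It works best when the points are real rows that can be made public. They prove the non-private rate $N^{-1/2}$ when a fixed proportion of the $N$ rows is publishable, and they observe that permission to publish rows has a cost.

A curator who pays for each permission would want to decide whom to ask. A random subset is wasteful, since it contains many similar typical rows before it reaches a rare kind. But a data-dependent choice says something about the people who were passed over. Publishing the highest salary, for example, bounds every other salary. Balog et al. note that a data-dependent representation can leak, and they avoid the problem by choosing their points without reference to the unprotected data.

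In this work we control that leak and determine what choosing is worth. Two quantities govern the answer. One is the number of rows that must be *at risk* of publication, which is the size a random public subset would have needed. The other is the number of rows that must *actually be published*, and it can be exponentially smaller. The rows that were at risk but were not published remain differentially private.

Our contributions are as follows.

1. A template that turns any selection rule satisfying a monotonicity condition into a release that is private for all undisclosed rows (Section 3).
2. A polynomial-time instance of the template, with lower bounds that match it up to absolute constants for every spectral decay. The lower bounds hold for the Gaussian kernel in high dimension and for arbitrary mechanisms. They also determine the optimal size of a random public subset (Section 4).
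3. A second instance that competes with every mechanism on each individual Gram matrix, up to a logarithmic factor in the risk and an additive noise term (Section 5).

## 2. Background

### 2.1 Differential Privacy

A randomised algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for all events $E$ and all databases $D,D'$ that differ in one row.

We use the Gaussian mechanism in the following form (Dwork & Roth, 2014, Theorem A.1). Let $Z$ be a standard Gaussian vector in a finite-dimensional Euclidean space. If $\|v-v'\|\le\Delta$, $\varepsilon_0\in(0,1)$ and $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon_0$, then every measurable $h$ with values in $[0,1]$ satisfies
$$\mathbb E\,h(v+\sigma Z)\le e^{\varepsilon_0}\,\mathbb E\,h(v'+\sigma Z)+\delta.\tag{1}$$

### 2.2 Kernel Mean Embeddings and Effective Dimension

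Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le1$ and with reproducing kernel Hilbert space (RKHS) $\mathcal H$. For a database $D=(x_1,\dots,x_N)$ put $\phi_i=k(x_i,\cdot)$ and
$$\mu=\frac1N\sum_{i=1}^N\phi_i,\qquad C=\frac1N\sum_{i=1}^N\phi_i\otimes\phi_i .$$
Thus $\mu$ is the empirical KME. For $S\subseteq[N]$, let $G_S$ be the Gram matrix of $(\phi_i)_{i\in S}$ and let $V_S$ be their span.

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $C$ sum to at most one. The *effective dimension* at scale $\rho>0$ is
$$d(\rho)=\operatorname{tr}C(C+\rho)^{-1}=\sum_j\frac{\lambda_j}{\lambda_j+\rho}.$$
It is non-increasing in $\rho$ and at most $1/\rho$. It is concave in $C$, being the minimum over operators $B$ of the affine functions $\rho^{-1}\operatorname{tr}[(I-B)C(I-B)^*]+\|B\|_{\rm HS}^2$.

When the rows are i.i.d. copies of a random variable $X$, we take $\mathcal H$ separable and write $\mu_X$, $C_X$ and $d_X$ for the population versions. Then $\mathbb E\|\mu-\mu_X\|^2\le1/N$, and concavity gives $\mathbb E\,d(\rho)\le d_X(\rho)$.

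## 3. Framework

### 3.1 Problem Formulation

A mechanism outputs a set $S\subseteq[N]$, the unmodified rows $(x_i)_{i\in S}$, and an estimate $\nu\in\mathcal H$ of $\mu$. Our algorithms output a weighted database, $\nu=\sum_{i\in S}w_i\phi_i$. Our lower bounds allow any $\nu$, including one built from synthetic points.

**Definition 1.** A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-private for undisclosed rows* if, for all $i$, all $D,D'$ differing only in row $i$, and all events $E$,
$$\mathbb P\big(\mathcal A(D)\in E,\ i\notin S\big)\le e^\varepsilon\,\mathbb P\big(\mathcal A(D')\in E,\ i\notin S\big)+\delta .$$

For $S=\emptyset$ this is differential privacy. For a fixed $S$ it is the guarantee in the publishable-subset scenario of Balog et al. Because the probabilities are not conditioned on $i\notin S$, the definition also limits what can be learned from the fact that $i$ was passed over.

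We measure the cost of a mechanism by $|S|$ and by the chance of being published. It has *individual risk* $\tau$ if $\mathbb P(i\in S)\le\tau$ for all $i$. It has *group risk* $\tau$ if $\mathbb P(A\subseteq S)\le\tau^{|A|}$ for all $A\subseteq[N]$. A uniformly random subset of $M$ rows has both risks $M/N$.

### 3.2 Algorithm Template

In all upper bounds we take $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and
$$0<\tau\le\frac\varepsilon3,\qquad L=\tau N,\qquad \sigma=\frac{6\sqrt{\ln(1.25/\delta)}}{\varepsilon N}.$$
The template has four steps.

1. Form $u=\mu+\sigma g$, where $g$ is a centred Gaussian process with covariance $k$.
2. Put each index into a secret *pool* $T$, independently with probability $\tau$.
3. Choose $S\subseteq T$ with a probability $p(S\mid T)$ that depends on the data only through $(j,x_j,u(x_j))_{j\in T}$.
4. Publish $S$, its rows, and weights computed from $(x_j,u(x_j))_{j\in S}$.

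Step 1 is the mechanism of Hall et al. (2013). As Balog et al. point out, $u$ need not lie in $\mathcal H$. This causes no difficulty here, since we only use its values at rows of the database.

Step 3 reads every row of the pool without noise. One condition makes this harmless for the rows it rejects.

**Definition 2.** A selection rule is *regular* if $p(S\mid T')\le p(S\mid T)$ whenever $S\subseteq T\subseteq T'$.

In words, adding candidates never makes a previously available subset more likely. Suppose each subset has a score that depends only on its own members. Then taking the best-scoring subset, with ties broken in a fixed order, is regular. So is sampling with probability proportional to a non-negative score.

**Theorem 3.** *With any regular selection rule, the template is $(\varepsilon,\delta)$-private for undisclosed rows and has group risk $\tau$.*

The privacy parameters do not depend on the number of published rows, or on how strongly the rule prefers some rows to others. All proofs are in Appendix A.

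## 4. Selection by Determinantal Sampling

Our first rule favours subsets whose feature vectors span a large volume, so it rarely selects similar rows together.

> **Algorithm 1: Release via a determinantal sample of the pool**
>
> **Input:** database $D$, kernel $k$, parameters $\varepsilon,\delta,\tau$, scale $\rho>0$
>
> 1. Draw $u$ and $T$ as in the template, and set $\kappa=\rho L$.
> 2. Draw $S\subseteq T$ with probability $\det(G_S/\kappa)\big/\det(I+G_T/\kappa)$.
> 3. Set $w=G_S^{-1}\,(u(x_j))_{j\in S}$.
> 4. **Return** $S$ and $(x_j,w_j)_{j\in S}$.

Line 2 is a regular rule, with the empty determinant equal to one. It is a determinantal point process and can be sampled with $O(|T|^3)$ operations (Kulesza & Taskar, 2012). Line 3 is equivalent to running the subspace algorithm on the chosen rows.

**Theorem 4.** *For every kernel with $k(x,x)\le1$ and every database, Algorithm 1 satisfies*
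$$\mathbb E|S|\le d(\rho),\qquad \mathbb E\|\nu-\mu\|^2\le12\rho+\frac{8\,d(1/L)}{L^2}+\sigma^2d(\rho).$$
*If instead the whole pool is published, with a pseudo-inverse in line 3, then $\mathbb E|S|=L$ and $\mathbb E\|\nu-\mu\|^2\le8\,d(1/L)/L^2+\sigma^2L$.*

The three error terms come from discarding most of the pool, from restricting to the pool, and from the noise. For i.i.d. rows and fixed $\varepsilon,\delta$, the choices $\rho=1/N$ and $\tau=\varepsilon/3$ give an estimator of $\mu_X$ with rate $O_p(N^{-1/2})$. It publishes at most $d_X(1/N)$ rows on average.

**Remark 5.** Algorithm 1 has a version with $\delta=0$. Its selection ignores $u$, so by the proof of Theorem 3, changing row $i$ changes the probability of any $S\not\ni i$ by a factor of at most $e^{\varepsilon/2}$. Given $S$, project $\mu$ onto $V_S$ and add noise with density proportional to $\exp(-\varepsilon N\|z\|/4)$ on $V_S$. This costs another factor $e^{\varepsilon/2}$. The mean squared noise given $S$ becomes $16|S|(|S|+1)/(\varepsilon N)^2$.

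To state optimality, fix a non-increasing function $t:\{1,2,\dots\}\to[0,1]$ with $t(1)=1$. Let $\mathcal D(t)$ be the class of databases whose eigenvalues satisfy
$$\sum_{j>r}\lambda_j\le t(r)+\frac1N\qquad\text{for all }r\ge1.\tag{2}$$
For an accuracy $\alpha$, define the positive integers
$$m(\alpha)=\min\{r:\ t(r)\le\alpha^2r\},\qquad \ell(\alpha)=\min\{L:\ m(L^{-1/2})\le\alpha^2L^2\}.$$
Changing $\alpha$ by a constant factor changes both by at most a constant factor (Appendix A.2). For the rest of this section let $N^{-1/2}\le\alpha\le1/2$.

**Corollary 6.** *Suppose $\ell(\alpha)\le\varepsilon N/3$ and $\sigma^2m(\alpha)\le\alpha^2$. On $\mathcal D(t)$, Algorithm 1 with $\rho=\alpha^2$ and $\tau=\ell(\alpha)/N$ satisfies*
$$\mathbb E|S|\le3\,m(\alpha),\qquad \mathbb E\|\nu-\mu\|^2\le39\,\alpha^2 .$$
*For i.i.d. rows such that $C_X$ satisfies (2), it has $\mathbb E|S|\le3\,m(\alpha)$ and $\mathbb E\|\nu-\mu_X\|^2\le80\,\alpha^2$.*

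The next theorem shows that neither the number of rows nor the risk can be reduced. It allows any $\varepsilon,\delta\ge0$.

**Theorem 7.** *Let $k(x,y)=e^{-\|x-y\|^2/2}$ on $\mathbb R^n$, with $n\ge10^8e^\varepsilon N^5$. Let a mechanism be $(\varepsilon,\delta)$-private for undisclosed rows. Suppose that on every database in $\mathcal D(t)$ it has $\mathbb E\|\nu-\mu\|^2\le\alpha^2/300$, $\mathbb E|S|\le M$ and individual risk $\tau$. Then*
$$M+\delta N\ge\frac{m(\alpha)}{16}\qquad\text{and}\qquad(\tau+\delta)N\ge\frac{\ell(\alpha)}{16}.$$
*The same conclusions hold if the mechanism has individual risk $\tau$ on all databases, and has $\mathbb E\|\nu-\mu_X\|^2\le\alpha^2/300$ and $\mathbb E|S|\le M$ on i.i.d. rows whenever $C_X$ satisfies (2).*

In the usual regime $\delta\ll1/N$, Algorithm 1 therefore minimises both costs at once, up to constants. The second inequality also settles the scenario in which the subset is not chosen. Selecting the indices by an ordinary differentially private rule does not help either.

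**Corollary 8.** *In the first setting of Theorem 7, suppose the index set $S$ is itself an $(\varepsilon,\delta)$-differentially private function of $D$. This includes any $S$ that is independent of the data. Then*
$$e^{2\varepsilon}M+(2+e^\varepsilon)\,\delta N\ge\ell(\alpha)/16 .$$

Publishing the whole pool with $L=\ell(\alpha)$ matches this bound whenever $\ell(\alpha)\le\varepsilon N/3$ and $\sigma^2\ell(\alpha)\le\alpha^2$, by Theorem 4. The table gives the number of rows that is necessary and sufficient for error of order $N^{-1/2}$, with $\varepsilon$ fixed and $\delta=N^{-2}$.

| Spectral tail $t(r)$ | Random subset | Chosen subset |
|---|---|---|
| zero from some fixed $r$ onwards | $\Theta(\sqrt N)$ | $\Theta(1)$ |
| $\exp(-(r-1)^{1/q})$, $q\ge1$ | $\Theta(\sqrt N\log^{q/2}N)$ | $\Theta(\log^qN)$ |
| $r^{1-a}$, $a>1$ | $\Theta(N^{a/(2a-1)})$ | $\Theta(N^{1/a})$ |

The saving does not come at the expense of unusual individuals. Under Algorithm 1, nobody is more likely to be published than under the random subset in the middle column.

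## 5. Selection by a Reduced Set Method

The spectrum does not capture everything. A particular database may contain a few rows whose span is exceptionally close to $\mu$. Our second rule searches the pool for them.

> **Algorithm 2: Release via the best reduced set in the pool**
>
> **Input:** database $D$, kernel $k$, parameters $\varepsilon,\delta,\tau$, budget $1\le M\le N$
>
> 1. Draw $u$ and $T$ as in the template.
> 2. Over $S\subseteq T$ with $|S|\le M$ and $w\in\mathbb R^S$, minimise $w^\top G_Sw-2\sum_{j\in S}w_ju(x_j)$. Break ties by a fixed order on subsets, and take the minimum-norm $w$.
> 3. **Return** $S$ and $(x_j,w_j)_{j\in S}$.

This rule is regular, so Theorem 3 applies. The search may take time exponential in $M$. We compare its result with the best error attainable from the pool without any privacy requirement,
$$e_M(T)=\min_{S\subseteq T,\ |S|\le M}\operatorname{dist}(\mu,V_S).$$
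This quantity depends on the database only through its Gram matrix.

**Theorem 9.** *For every database and every $\beta\in(0,1)$, with probability at least $1-\beta$ Algorithm 2 satisfies*
$$\|\nu-\mu\|\le e_M(T)+6\sigma\sqrt{M\ln(eN/M)+\ln(1/\beta)}.$$

A competing mechanism need not use a pool. It could inspect all rows, choose $S$ in a correlated way, and add synthetic points. The next result limits what it can gain, even if it is designed for a single Gram matrix.

**Theorem 10.** *There is an absolute constant $K$ with the following property. Let $G$ be a positive definite $N\times N$ matrix with diagonal entries at most one, and let $\zeta>0$. Consider the linear kernel on the unit ball of $\mathbb R^n$, with $n\ge N+80e^\varepsilon N^3/(\zeta^2\lambda_{\min}(G))$.*

*Let a mechanism be $(\varepsilon,\delta)$-private for undisclosed rows, with $\delta\le1/(20N)$. Suppose that on every database with Gram matrix $G$ it publishes at most $M$ rows, has group risk $\tau_0$, and achieves $\|\nu-\mu\|\le\alpha$ with probability at least $2/3$. Then a pool of rate $\tau=\min\{1,K\tau_0\log_2(2M)\}$ satisfies*
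$$\mathbb P\big(e_M(T)\le\alpha+\zeta\big)\ge15/16 .$$

If this $\tau$ is at most $\varepsilon/3$, apply Theorem 9 with $\beta=1/4$. Algorithm 2 then uses the same number of rows as the competitor, and with probability at least $2/3$ its error is at most
$$\alpha+\zeta+O\big(\sigma\sqrt{M\ln(eN/M)}\big).$$
This holds for every kernel and every database with Gram matrix $G$.

## 6. Related Work

Learning and query release with a random public sample were studied by Alon et al. (2019) and Bassily et al. (2020). Lowy et al. (2024) and Ullah et al. (2024) proved lower bounds for mean estimation in a Euclidean ball with public samples, without spectral assumptions. Ding et al. (2026) obtain minimax rates for private synthetic data in several RKHS distances in fixed dimension, with no public rows. Our upper bounds do not depend on the dimension, and our lower bounds concern the high-dimensional regime in which public rows become necessary.

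The closest notion to Definition 1 is the *counterfactual credit attribution* of Livni et al. (2024), which extends stable sample compression (Bousquet et al., 2020). It requires that, conditionally on a record not being credited, the output be distributed nearly as if the record were absent. It does not restrict what the absence of credit reveals, so publishing the highest salary satisfies it. Livni et al. also study differentially private selection of indices, the model of Corollary 8. Their results concern PAC learnability.

Doudalis et al. (2017) call inference from non-publication an *exclusion attack*. They prevent it by releasing each record that a fixed policy deems non-sensitive with probability $1-e^{-\varepsilon}$. Sampling plays a similar role in Li et al. (2011). Theorem 3 combines this use of sampling with a stability condition, and so covers rules in which the records compete with each other. The term "regular" is borrowed from choice theory (Block & Marschak, 1960).

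Without privacy, Chatalic et al. (2022; 2023) approximate KMEs using uniformly sampled rows or rows sampled by leverage scores. Their high-probability upper bounds already exhibit the two growth rates in our table, up to logarithmic factors. Belhadji et al. (2019) use determinantal processes for kernel quadrature. Our contribution is that the smaller rate is compatible with privacy for the remaining rows, together with bounds free of logarithmic losses and lower bounds against all mechanisms.

Several tools in the proofs are known. Lemma 11 is an identity of Dereziński et al. (2020) and Fanuel et al. (2021). The leave-one-out step in Lemma 12 is of the kind used by Mourtada & Rosasco (2022). Theorem 9 follows the standard argument for Gaussian model selection (Birgé & Massart, 2001). Lemma 13 is a tracing argument in the spirit of Dwork et al. (2015). Theorem 10 relies on the theorem of Park & Pham (2024).

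## 7. Discussion

A curator can choose the publishable subset and still protect everyone else. At accuracy $\alpha$, about $\ell(\alpha)$ rows must be put at risk, but only about $m(\alpha)$ need to be published. The lower bounds also give a justification for reweighting. Lemma 13 shows that, for linearly independent rows in an unknown high-dimensional orientation, the useful part of any private estimate of their mean is essentially a linear combination of the published rows.

The guarantee has limits. Published individuals receive no protection, and the pool must stay secret. We assume that chosen individuals agree to publication. Refusals that depend on the data would need separate treatment. Two questions remain open: how far the dimension in Theorem 7 can be reduced, and whether an efficient regular rule can approach the guarantee of Algorithm 2.

## Appendix A. Proofs

Write $\Phi_Sw=\sum_{i\in S}w_i\phi_i$ and $\Sigma_S=\sum_{i\in S}\phi_i\otimes\phi_i$. Let $V\subseteq\mathcal H$ be a finite-dimensional subspace containing the feature vectors of all rows under consideration, and let $Z$ be standard Gaussian in $V$. At these rows, the values of $u$ have the same joint law as $\langle\mu+\sigma Z,k(x,\cdot)\rangle$. We therefore identify $u$ with $\mu+\sigma Z\in V$.

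### A.1 Algorithm Template: Privacy

**Proof of Theorem 3.** The risk bound holds because $S\subseteq T$.

Let $D,D'$ differ only in row $i$, fix an event $E$, and let $V$ contain the features of both databases. For a fixed $u\in V$, let $h_D(u)$ be the probability that steps 2–4, run on $D$, give an output in $E$ with $i\notin S$.

If $i\notin S$, the output is a function $o(S,u)$ that is the same for $D$ and $D'$. With $T_0=T\setminus\{i\}$,
$$h_D(u)=\mathbb E_{T_0}\sum_{S\subseteq T_0}\mathbf 1[o(S,u)\in E]\,\Big((1-\tau)\,p(S\mid T_0)+\tau\,p_D(S\mid T_0\cup\{i\})\Big).$$
Only the last probability depends on row $i$. By regularity it lies between $0$ and $p(S\mid T_0)$. Hence both $h_D(u)$ and $h_{D'}(u)$ lie between $(1-\tau)h(u)$ and $h(u)$, where
$$h(u)=\mathbb E_{T_0}\sum_{S\subseteq T_0}\mathbf 1[o(S,u)\in E]\,p(S\mid T_0)\in[0,1].$$

The two embeddings satisfy $\|\mu-\mu'\|\le2/N$. Since $6>4\sqrt2$, inequality (1) applies with $\varepsilon_0=\varepsilon/2$. Thus
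$$\mathbb E\,h_D(\mu+\sigma Z)\le\mathbb E\,h(\mu+\sigma Z)\le e^{\varepsilon/2}\,\mathbb E\,h(\mu'+\sigma Z)+\delta\le\frac{e^{\varepsilon/2}}{1-\tau}\,\mathbb E\,h_{D'}(\mu'+\sigma Z)+\delta .$$
Finally, $1-\tau\ge1-\varepsilon/3\ge e^{-\varepsilon/2}$ for $\varepsilon\le1$. ∎

### A.2 Algorithm 1 (Determinantal Sampling): Convergence Rates

For $v\in\mathcal H$ and $\kappa>0$, define the ridge residual
$$R_\kappa(v,T)=\min_{w\in\mathbb R^T}\big\{\|v-\Phi_Tw\|^2+\kappa\|w\|^2\big\}.$$
With $b=(\langle\phi_j,v\rangle)_{j\in T}$, solving this least-squares problem gives
$$R_\kappa(v,T)=\|v\|^2-b^\top(G_T+\kappa I)^{-1}b=\kappa\,\langle v,(\Sigma_T+\kappa)^{-1}v\rangle .$$
The first lemma identifies this residual with the projection error of the determinantal sample. We include its short proof.

**Lemma 11.** *Given $T$, the set $S$ drawn in line 2 satisfies $\mathbb E|S|=\operatorname{tr}\Sigma_T(\Sigma_T+\kappa)^{-1}$ and $\mathbb E\operatorname{dist}(v,V_S)^2=R_\kappa(v,T)$.*

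*Proof.* The first identity is the logarithmic derivative at $z=1$ of $\sum_Sz^{|S|}\det(G_S/\kappa)=\det(I+zG_T/\kappa)$.

Appending $v$ to a family of vectors multiplies its Gram determinant by the squared distance from $v$ to their span. Expanding in principal minors therefore gives
$$\sum_{S\subseteq T}\det(G_S/\kappa)\operatorname{dist}(v,V_S)^2=\det\begin{pmatrix}I+G_T/\kappa&b/\sqrt\kappa\\ b^\top/\sqrt\kappa&\|v\|^2\end{pmatrix}.$$
By the Schur complement formula, the right side equals $\det(I+G_T/\kappa)\,R_\kappa(v,T)$. ∎

The second lemma shows that a random pool represents $\mu$ accurately with small weights. One half of the pool gives a Monte Carlo estimate, and the other half corrects its error.

**Lemma 12.** *For every $\kappa>0$, we have $\mathbb E\,R_\kappa(\mu,T)\le12\kappa/L+8\,d(1/L)/L^2$.*

*Proof.* Let $A$ and $B$ be independent pools of rate $\tau/2$. Their union is a pool of rate at most $\tau$, so we may couple them with $T$ so that $A\cup B\subseteq T$.

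Let $w^B$ give weight $2/L$ to each element of $B$, and put $v=\mu-\Phi_Bw^B$. Then $v=-\frac2L\sum_i(\mathbf 1[i\in B]-\tau/2)\phi_i$, and so
$$\mathbb E\|w^B\|^2=\frac2L,\qquad \mathbb E\,v\otimes v\preceq\frac2L\,C .$$

Set $\gamma=\max\{1,2\kappa\}$ and let $w^A$ attain $R_\gamma(v,A)$. Using the weights $w^A+w^B$ gives $R_\kappa(\mu,T)\le R_\gamma(v,A)+2\kappa\|w^B\|^2$. Since $v$ is independent of $A$,
$$\mathbb E\,R_\kappa(\mu,T)\le\frac{4\kappa}L+\frac{2\gamma}{LN}\sum_{i=1}^N\mathbb E\langle\phi_i,(\Sigma_A+\gamma)^{-1}\phi_i\rangle.\tag{3}$$

Let $s_i=\langle\phi_i,(\Sigma_{A\setminus\{i\}}+\gamma)^{-1}\phi_i\rangle$. This bounds the $i$th inner product in (3). It is at most $1/\gamma\le1$ and is independent of the event $i\in A$. The Sherman–Morrison formula gives
$$\mathbb E\operatorname{tr}\Sigma_A(\Sigma_A+\gamma)^{-1}=\sum_i\mathbb E\Big[\mathbf 1[i\in A]\,\frac{s_i}{1+s_i}\Big]\ge\frac\tau4\sum_i\mathbb E\,s_i .$$
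By concavity and $\mathbb E\Sigma_A=(L/2)C$, the left side is at most $d(2\gamma/L)$. The last term of (3) is therefore at most $8\gamma\,d(2\gamma/L)/L^2$.

If $\gamma=1$, this is at most $8\,d(1/L)/L^2$. Otherwise $2\kappa>1$, and $d(2\gamma/L)\le L/(2\gamma)$ bounds it by $4/L\le8\kappa/L$. ∎

**Proof of Theorem 4.** Lemma 11, concavity and $\mathbb E\Sigma_T=LC$ give $\mathbb E|S|\le d(\kappa/L)=d(\rho)$.

The output $\nu$ is the orthogonal projection of $\mu+\sigma Z$ onto $V_S$, and $S$ is independent of $Z$. Hence
$$\mathbb E\|\nu-\mu\|^2=\mathbb E\operatorname{dist}(\mu,V_S)^2+\sigma^2\,\mathbb E\dim V_S .$$
Lemmas 11 and 12 with $\kappa=\rho L$ prove the first claim. For $S=T$, use $\operatorname{dist}(\mu,V_T)^2\le R_\kappa(\mu,T)$ and let $\kappa\to0$ in Lemma 12. ∎

We record two properties of $m$ and $\ell$. First, $t\le1$ gives $m(L^{-1/2})\le L$. Hence $m(\alpha)$ and $\ell(\alpha)$ are at most $\lceil\alpha^{-2}\rceil$, which is at most $N$ when $\alpha\ge N^{-1/2}$.

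Second, let $c$ be a positive integer. Monotonicity of $t$ gives $m(\alpha/c)\le c^2m(\alpha)$. For $L=\ell(\alpha)$ this yields $m((c^2L)^{-1/2})\le c^2\alpha^2L^2=(\alpha/c)^2(c^2L)^2$. Hence $\ell(\alpha/c)\le c^2\ell(\alpha)$.

**Proof of Corollary 6.** For $\rho\ge1/N$ and $r=m(\sqrt\rho)$, condition (2) gives
$$d(\rho)\le r+\frac{t(r)+1/N}{\rho}\le2r+1\le3\,m(\sqrt\rho).$$
Thus $d(\alpha^2)\le3\,m(\alpha)$, and $d(1/L)\le3\alpha^2L^2$ for $L=\ell(\alpha)$. Theorem 4 bounds the mean squared error by $(12+24+3)\alpha^2$.

For i.i.d. rows, average Theorem 4 over the sample and apply the same bounds to $d_X$. Then use $\|\nu-\mu_X\|^2\le2\|\nu-\mu\|^2+2\|\mu-\mu_X\|^2$. ∎

### A.3 Algorithm 1 (Determinantal Sampling): Optimality

Both of our lower bounds rest on the following lemma. It says that an estimate cannot put noticeable weight on a row without disclosing that row.

**Lemma 13.** *Let $a_1,\dots,a_N\in\mathbb R^n$ have norms at most $R$ and Euclidean Gram matrix $\succeq\eta^2I$, where $\eta>0$. Let $\|a_0\|\le1$ and $\zeta,\xi>0$, and assume*
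$$n\ge N+\frac{4e^\varepsilon R^2N^2}{\xi\zeta^2\eta^2}.$$
*Let $U$ be a uniformly random orthogonal matrix, and put $x_i=Ua_i$ for $i\in[N]$ and $v=Ua_0$. Run on $(x_1,\dots,x_N)$ a mechanism that is $(\varepsilon,\delta)$-private for undisclosed rows, and let $Y\in\mathbb R^n$ be a function of its output.*

*Then there is a random set $S^+\supseteq S$ with $\mathbb P(i\in S^+\setminus S)\le\delta+\xi$ for each $i$, such that with probability at least $1-\xi$,*
$$\|Y-v\|\ge\operatorname{dist}\big(a_0,\operatorname{span}\{a_i:i\in S^+\}\big)-\zeta .$$

*Proof.* Projecting $Y$ onto the unit ball does not increase $\|Y-v\|$, so assume $\|Y\|\le1$. Put $\theta=\zeta\eta/(2RN)$, which is at most $\zeta/2$.

Write $x_i=p_i+h_iz_i$, where $p_i$ is the projection of $x_i$ onto the span of the other rows, $z_i$ is a unit vector, and $h_i>0$. The bound on the Gram matrix gives $h_i\ge\eta$. Define
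$$S^+=S\cup\{i:\ |\langle Y,z_i\rangle|>\theta\}.$$

Condition on the rows other than $i$. Then $p_i$ and $h_i$ are fixed. By rotation invariance, $z_i$ is uniform on the unit sphere of a subspace of dimension $n-N+1$. Let $z_i'$ be a conditionally independent copy, and let $Y'$ be obtained by running the mechanism with row $i$ replaced by $p_i+h_iz_i'$.

For fixed $z_i$ and $z_i'$, apply Definition 1 to the event $|\langle\,\cdot\,,z_i\rangle|>\theta$, and then average. Since $Y'$ is conditionally independent of $z_i$, Chebyshev's inequality gives
$$\mathbb P(i\in S^+\setminus S)\le e^\varepsilon\,\mathbb P\big(|\langle Y',z_i\rangle|>\theta\big)+\delta\le\frac{e^\varepsilon}{\theta^2(n-N+1)}+\delta\le\xi+\delta .$$

Next let $z_0$ be the normalised component of $v$ orthogonal to all the rows, with $z_0=0$ if there is none. If non-zero, $z_0$ is, given the rows, uniform on the unit sphere of an $(n-N)$-dimensional subspace and independent of $Y$. So $|\langle Y,z_0\rangle|\le\theta$ with probability at least $1-\xi$. Assume this event.

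Write the projection of $Y$ onto $\operatorname{span}\{v,x_1,\dots,x_N\}$ as $Y_0=c_0z_0+\sum_ic_ix_i$, where $c_0=\langle Y,z_0\rangle$. Taking the inner product with $z_i$ gives $c_ih_i=\langle Y,z_i\rangle$. Hence $|c_i|\le\theta/\eta$ for $i\notin S^+$. It follows that $Y_0$ is within $\theta+NR\theta/\eta\le\zeta$ of $\operatorname{span}\{x_i:i\in S^+\}$. Since $\|Y-v\|\ge\|Y_0-v\|$ and $U$ is an isometry, the claim follows. ∎

**Proof of Theorem 7.** We treat fixed databases first and i.i.d. rows at the end.

*Reduction to Euclidean space.* Let $\psi(x)=e^{-\|x\|^2/2}x$. Expanding $e^{\langle x,y\rangle}$ in a power series shows that $k(x,y)-\langle\psi(x),\psi(y)\rangle$ is a positive semidefinite kernel. Hence $k(x,\cdot)\mapsto\psi(x)$ extends to a linear contraction $\Pi:\mathcal H\to\mathbb R^n$. With $Y=\Pi\nu$ we have $\|\nu-\mu\|\ge\|Y-\Pi\mu\|$.

*The hard databases.* Let positive integers $r,b$ and a number $s\in(0,1]$ satisfy
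$$rb\le N,\qquad\frac{rbs^2}N\le t(r),\qquad\frac{bs\sqrt r}N\ge\frac\alpha{2\sqrt2}.\tag{4}$$
Give each index a label $J_i\in\{0,\dots,r\}$, using each non-zero label exactly $b$ times. Let $f_1,f_2,\dots$ be the standard basis of $\mathbb R^n$ and $f_0=0$. Put
$$a_i=sf_{J_i}+N^{-1/2}f_{r+i},\qquad a_0=\frac1N\sum_{i=1}^N\psi(a_i).$$
The vectors $a_1,\dots,a_N$ have squared norms at most $2$ and Euclidean Gram matrix $\succeq I/N$.

Every rotation of this database has the same kernel Gram matrix, and we check that it lies in $\mathcal D(t)$. The tail $\sum_{j>q}\lambda_j$ is the least mean squared distance of the features to a subspace of dimension at most $q$. Also $\|k(x,\cdot)-k(y,\cdot)\|^2\le\|x-y\|^2$.

- For $q\le r$, the span of $k(0,\cdot)$ bounds the tail by $rbs^2/N+1/N\le t(q)+1/N$.
- For $q>r$, the span of $k(sf_0,\cdot),\dots,k(sf_r,\cdot)$ bounds it by $1/N$.

*Many labels must be represented.* Apply Lemma 13 with $R^2=2$, $\eta^2=1/N$, $\zeta=\alpha/200$ and $\xi=1/(100N)$. Its condition on $n$ holds because $\alpha^2\ge1/N$, and for the rotated database $\Pi\mu=Ua_0$.

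Let $H$ be the number of non-zero labels that occur in $S^+$. We claim that
$$\mathbb EH>r/4.\tag{5}$$
If label $j\ge1$ does not occur in $S^+$, then $f_j$ is orthogonal to every $a_i$ with $i\in S^+$, while $\langle a_0,f_j\rangle\ge bs/(eN)$. On the event $H\le r/2$, the distance in Lemma 13 is therefore at least
$$\frac{bs}{eN}\sqrt{r/2}\ge\frac{\alpha}{4e}.$$
If (5) failed, this event would have probability at least $1/2$ by Markov's inequality. The conclusion of Lemma 13 fails with probability at most $0.01$. Averaging over $U$, we would get
$$\mathbb E\|\nu-\mu\|^2\ge0.48\Big(\frac1{4e}-\frac1{200}\Big)^2\alpha^2>\frac{\alpha^2}{300},\tag{6}$$
contrary to assumption.

*The number of rows.* Take $r=m(\alpha)-1$. Since $t(1)=1$, we have $r\ge m(\alpha)/2\ge1$. By minimality, $\alpha^2r<t(r)\le1$, so $r<N$. Then $b=\lfloor N/r\rfloor\ge N/(2r)$ and $s=\alpha\sqrt r$ satisfy (4). Since $H\le|S^+|$, inequality (5) gives $M+\delta N+0.01>r/4$. Hence $M+\delta N\ge r/8\ge m(\alpha)/16$.

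*The risk.* Since $\alpha\le1/2$ and $t(1)=1$, we have $\ell(\alpha)\ge3$. Take $L_0=\ell(\alpha)-1\ge2$ and $r=m(L_0^{-1/2})-1\ge1$. The two minimality properties give
$$r\ge\tfrac12\,m(L_0^{-1/2})>\tfrac12\,\alpha^2L_0^2,\qquad r/L_0<t(r)\le1 .$$
Then $b=\lfloor N/L_0\rfloor\ge N/(2L_0)$ and $s=1$ satisfy (4). Only $rb$ rows have non-zero labels, so $\mathbb EH\le rb\,(\tau+\delta+\xi)$. Now (5) gives $(\tau+\delta)N+0.01>L_0/4$. Hence $(\tau+\delta)N\ge L_0/8\ge\ell(\alpha)/16$.

*I.i.d. rows.* With the same parameters, let $X=U(sf_J+N^{-1/2}f_{r+I})$. Here $J$ takes each of the values $1,\dots,r$ with probability $b/N$ and is otherwise $0$. The index $I$ is independent and uniform on $\{1,\dots,50N^2\}$. For each $U$, the two subspaces used above show that $C_X$ satisfies (2).

Put $a_0=\mathbb E\,\psi(sf_J+N^{-1/2}f_{r+I})$. Then $\Pi\mu_X=Ua_0$, and again $\langle a_0,f_j\rangle\ge bs/(eN)$ for $1\le j\le r$.

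Condition on the sampled pairs $(J_i,I_i)$. The $I_i$ are distinct with probability at least $0.99$, and in that case Lemma 13 applies as before. Otherwise set $S^+=S$. The constant $0.48$ in (6) allows for this additional failure probability, so (5) still holds. Both upper bounds on $\mathbb EH$ are unchanged, because the expected number of rows with non-zero labels is $rb$. ∎

**Proof of Corollary 8.** Move each row $i$ to position $\pi(i)$ for a uniformly random permutation $\pi$, run the mechanism, and translate the selected positions back. This preserves Definition 1, the accuracy on $\mathcal D(t)$, and the bound $\mathbb E|S|\le M$.

Fix $D\in\mathcal D(t)$, and let $q_i$ be the probability that row $i$ is now published. Exchanging rows $i$ and $j$ changes two positions and leaves the law of $\pi$ unchanged. Two applications of differential privacy therefore give $q_i\le e^{2\varepsilon}q_j+(1+e^\varepsilon)\delta$. Averaging over $j$ shows that the individual risk is at most $e^{2\varepsilon}M/N+(1+e^\varepsilon)\delta$. Substitute this into the second inequality of Theorem 7. ∎

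### A.4 Algorithm 2 (Reduced Set Method): Accuracy

**Proof of Theorem 9.** Condition on $T$, which is independent of $Z$. Let $\nu^*$ be a feasible expansion with $\|\nu^*-\mu\|=e_M(T)=:e_*$, chosen without reference to $Z$.

The objective in line 2 equals $\|\Phi_Sw-u\|^2-\|u\|^2$. Hence $\|\nu-u\|\le\|\nu^*-u\|$, and expanding $u=\mu+\sigma Z$ gives
$$\|\nu-\mu\|^2-e_*^2\le2\sigma\langle Z,\nu-\nu^*\rangle\le2\sigma\,\Xi\,\big(\|\nu-\mu\|+e_*\big).$$
Here $\Xi$ is the largest norm of the projection of $Z$ onto a subspace $V_S+\mathbb R\nu^*$ with $|S|\le M$. Thus $\|\nu-\mu\|\le e_*+2\sigma\Xi$.

There are at most $(eN/M)^M$ such subspaces, each of dimension at most $M+1$. Put $Q=M\ln(eN/M)+\ln(1/\beta)$. Gaussian concentration and a union bound give
$$\Xi\le\sqrt{M+1}+\sqrt{2Q}\le3\sqrt Q$$
with probability at least $1-\beta$. ∎

### A.5 Algorithm 2 (Reduced Set Method): Optimality

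We first state the result of Park & Pham (2024, Theorem 1.1) in the form we need. Let $\mathcal F$ be a family of subsets of $[N]$ that is closed under supersets and is neither empty nor the whole power set. Call $\mathcal F$ *$p$-small* if there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$ and $\sum_{A\in\mathcal G}p^{|A|}\le1/2$.

Their theorem provides an absolute constant $K_0$ with the following property. Suppose $\mathcal F$ is not $p$-small and its minimal members have at most $M$ elements. Then a random set that contains each index independently with probability $\min\{1,K_0p\log_2(2M)\}$ lies in $\mathcal F$ with probability at least $1/2$.

**Proof of Theorem 10.** Let $\mathcal F=\{T:\ e_M(T)\le\alpha+\zeta\}$. This family is determined by $G$. It is closed under supersets, and its minimal members have at most $M$ elements. If it is the whole power set, there is nothing to prove.

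Choose $a_1,\dots,a_N$ with Gram matrix $G$, and let $a_0$ be their mean. Apply Lemma 13 with $Y=\nu$, $R=1$, $\eta^2=\lambda_{\min}(G)$ and $\xi=1/(20N)$. Except with probability $N(\delta+\xi)+\xi\le0.15$, we have $S^+=S$ and the conclusion of the lemma holds. If also $\|\nu-\mu\|\le\alpha$, then $S\in\mathcal F$. Over the rotation and the randomness of the mechanism, therefore,
$$\mathbb P(S\in\mathcal F)\ge\tfrac23-0.15>\tfrac12 .$$
In particular $\mathcal F$ is not empty.

Group risk is preserved by averaging over the rotation. So if every member of $\mathcal F$ contains a member of $\mathcal G$, then
$$\tfrac12<\mathbb P(S\in\mathcal F)\le\sum_{A\in\mathcal G}\mathbb P(A\subseteq S)\le\sum_{A\in\mathcal G}\tau_0^{|A|}.$$
Thus $\mathcal F$ is not $\tau_0$-small.

Set $K=4K_0$. If $K\tau_0\log_2(2M)\ge1$, the pool is $[N]$, which lies in $\mathcal F$. Otherwise the pool can be coupled to contain four independent pools of rate $K_0\tau_0\log_2(2M)$. Each of these lies in $\mathcal F$ with probability at least $1/2$, so $\mathbb P(T\in\mathcal F)\ge15/16$. ∎
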